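# On the Last Step of Diffusion Model: A Short Proof of Its Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization of a generative model can be measured by the mutual information between a generated sample and the training set. Yi, Sun and Li (2023) compute the empirical optimal diffusion model and bound this information by summing entropy estimates over all steps of the reverse process. In this paper, we prove their bound from a single step. In the last update the current iterate cancels, so the output is a convex combination of training points plus independent Gaussian noise. The mutual information is therefore at most $R^2/(2\sigma_1^2)$, where $R$ is the radius of the data and $\sigma_1^2$ is the variance of that noise. At the noise level used in the original calculation, this is just the first term of the original sum. We also show that our constant is optimal. Hence, whatever convention is adopted for the last step, our argument proves the original inequality for every variance schedule for which it is true.

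## 1 Introduction

The denoising diffusion probabilistic model (DDPM) (Ho et al., 2020) generates data by running a learned Markov chain from Gaussian noise. It sometimes reproduces training examples (Carlini et al., 2023), so one would like to know how much a generated sample $x_0$ reveals about the training set $S$. The main theorem of Yi et al. (2023, Theorem 2) addresses this question for the exact minimizer of the training objective. It gives the minimizer in closed form, bounds the mutual information $I(x_0;S)$, and concludes that the generalization error is bounded.

The original proof, which is the only one we know, first replaces $x_0$ by the whole sampling trajectory. It splits the information by the chain rule and writes each piece as a difference of conditional entropies. It then estimates each piece with a second moment bound and the maximum entropy property of the Gaussian, and sums the results.

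We show that the trajectory is not needed. The mean of the last transition lies in the convex hull of the training set, wherever the earlier steps have led. Thus $S$ reaches $x_0$ through one Gaussian channel with bounded input, and one KL-divergence between two Gaussians finishes the proof. There is no chain rule, entropy estimate or summation. The complete proof is Appendix A.1.

One point in the original statement needs care: it does not clearly specify the noise in the last step. If that step is noiseless, the inequality is false. We therefore keep the noise level as a parameter. We prove the inequality for all schedules at the level used in the original calculation, and for every other level we determine exactly when it holds.

## 2 Related Work

**Information and Generalization.** Xu and Raginsky (2017) bound the generalization error by mutual information, and Pensia et al. (2018) control this information for noisy iterative algorithms by summing over iterations. The proof of Yi et al. (2023) has the same shape. So does the privacy analysis of Cheng et al. (2026), which composes Gaussian mechanisms along the sampler of a clipped empirical denoiser. Pai et al. (2026) express the information between a learned model and its sample as a time integral of score differences. In differential privacy, it is well known that the last iterate can leak less than the trajectory (Feldman et al., 2018).

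The channel inequality we use is a textbook one (Polyanskiy and Wu, 2025), and we include its proof. Hunt et al. (2026) apply a Gaussian channel bound to the forward noising process. Our contribution is to observe that one application to the last reverse step gives the whole theorem, with the best constant.

**Empirical Optimal Diffusion Model.** The closed form of the optimal denoiser on a finite data set appears in Karras et al. (2022, Appendix B.3). Our derivation of it is the standard one by conditional expectation. Song et al. (2021) already write the last transition as a Gaussian centered at the predicted clean point. Li et al. (2024) show that the empirical optimum generates, in essence, a kernel density estimate. They also treat it as a ratio of Monte Carlo averages, which is the view behind our Theorem 2.

## 3 Generalization of Diffusion Model

In this section, we fix the notation, recall the original inequality, and state our results.

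### 3.1 Revisiting the Reverse Process

The training set $S=(x_0^1,\dots,x_0^n)$ consists of i.i.d. samples from a distribution $P_0$ on $\mathbb R^d$. The support of $P_0$ lies in a closed ball with center $c$ and radius $R$. Given a schedule $\beta_1,\dots,\beta_T\in(0,1)$, put $\alpha_t=1-\beta_t$ and $\bar\alpha_t=\alpha_1\cdots\alpha_t$. For each $t$, the training problem is

$$
\inf_{\epsilon_\theta}\ \frac1n\sum_{i=1}^n\mathbb E_{\epsilon\sim\mathcal N(0,\mathbf I)}\left\|\epsilon_\theta\big(\sqrt{\bar\alpha_t}\,x_0^i+\sqrt{1-\bar\alpha_t}\,\epsilon,\ t\big)-\epsilon\right\|^2. \tag{1}
$$

The model has unrestricted capacity, so the infimum is over all measurable functions. The DDPM sampler starts from $x_T$ and iterates

$$
x_{t-1}=\frac1{\sqrt{\alpha_t}}\left(x_t-\frac{\beta_t}{\sqrt{1-\bar\alpha_t}}\,\epsilon_\theta(x_t,t)\right)+\sigma_t\xi_t,\qquad t=T,\dots,1. \tag{2}
$$

Here $x_T,\xi_T,\dots,\xi_1$ are standard Gaussians, independent of each other and of $S$. For $t\ge2$ the usual variance is $\sigma_t^2=\tilde\beta_t:=\beta_t(1-\bar\alpha_{t-1})/(1-\bar\alpha_t)$, but we allow any positive $\sigma_2,\dots,\sigma_T$. The choice of $\sigma_1$ is discussed in Section 4.

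When (2) is run with a minimizer of (1), the inequality of Yi et al. (2023) reads

$$
I(x_0;S)\le\frac{C_\beta R^2}{2},\qquad C_\beta:=\frac{1-\beta_1}{\beta_1^2}+\sum_{t=2}^T\frac{\bar\alpha_t}{(1-\bar\alpha_{t-1})^2}. \tag{3}
$$

### 3.2 Generalization Error of the Empirical Optimum

Define the weighted average of the training points

$$
m_t(x)=\frac{\sum_{i=1}^nK_t(x,x_0^i)\,x_0^i}{\sum_{i=1}^nK_t(x,x_0^i)},\qquad K_t(x,u)=\exp\left(-\frac{\|x-\sqrt{\bar\alpha_t}\,u\|^2}{2(1-\bar\alpha_t)}\right).
$$

The following theorem, proved in Appendix A.1, is the main result.

**Theorem 1.** *The minimizers of (1) are exactly the functions that agree, for almost every $x$, with*

$$
\epsilon_S^*(x,t)=\frac{x-\sqrt{\bar\alpha_t}\,m_t(x)}{\sqrt{1-\bar\alpha_t}}. \tag{4}
$$

*If $x_0$ is generated by (2) with any such minimizer and $\sigma_1>0$, then*

$$
I(x_0;S)\le\frac{R^2}{2\sigma_1^2}. \tag{5}
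$$

*In particular, (3) holds whenever $C_\beta\sigma_1^2\ge1$.*

The bound (5) depends neither on the number of steps nor on the earlier noise levels. Its proof uses only that the last predicted clean point lies in a ball of radius $R$. It therefore also covers a trained network whose prediction is clipped to that ball.

The last assertion of the original theorem is that the generalization error is bounded. The next corollary, proved in Appendix A.2, makes this explicit.

**Corollary 1.** *In the setting of (5), let $g(z,S)=\frac1n\sum_{i=1}^nf(z,x_0^i)$ with $f$ measurable and $|f|\le M$. If $S'$ is a copy of $S$ independent of $(S,x_0)$, then*

$$
\big|\mathbb E\,g(x_0,S)-\mathbb E\,g(x_0,S')\big|\le\sqrt{\frac{2M^2I(x_0;S)}{n}}\le\frac{MR}{\sigma_1\sqrt n}.
$$

Yi et al. (2023, Theorem 3) pair their bound with convergence in probability of (4) to the population optimum, which they prove through concentration inequalities. Theorem 1 does not rely on this companion result. For completeness, Appendix A.3 proves it in a stronger form from the law of large numbers.

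**Theorem 2.** *Fix $t$, and let $y=\sqrt{\bar\alpha_t}\,u+\sqrt{1-\bar\alpha_t}\,\epsilon$ with independent $u\sim P_0$ and $\epsilon\sim\mathcal N(0,\mathbf I)$. Almost surely, as $n\to\infty$, we have $\epsilon_S^*(x,t)\to\mathbb E[\epsilon\mid y=x]$ uniformly on every bounded set.*

## 4 The Last Step Decides the Bound

In this section, we verify that the condition $C_\beta\sigma_1^2\ge1$ loses nothing. The following proposition is proved in Appendix B.

**Proposition 1.** *Fix the dimension, the schedule and the noise levels in (2).*

*(i) If $\sigma_1>0$, $n=1$ and $P_0$ is uniform on $\{\pm R/\sqrt d\}^d$, then*

$$
I(x_0;S)\ge\frac{R^2}{2\sigma_1^2}\left(1-\frac{R^2}{d\sigma_1^2}\right).
$$

*(ii) If $\sigma_1=0$ and $P_0$ is uniform on $\{\pm Re_1\}$ for a unit vector $e_1$, then $I(x_0;S)\ge n2^{-n}\log2$ for every $n$ and every $R>0$.*

*Consequently, (3) holds for all $n$, $R$ and $P_0$ if and only if $C_\beta\sigma_1^2\ge1$.*

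Letting $d\to\infty$ in (i) also shows that (5) is the best possible bound that depends only on $R$, the schedule and the noise levels.

We now match $\sigma_1$ with the original paper. Its entropy calculation at $t=1$ concerns the vector $\sqrt{\alpha_1}\,m_1(x_1)+\tilde\beta_1\xi_1$, and the first term of (3) results from taking $\tilde\beta_1=\beta_1$. Dividing this vector by $\sqrt{\alpha_1}$ and comparing with (6) below gives $\sigma_1=\beta_1/\sqrt{\alpha_1}$. Two other readings are possible, because $\tilde\beta_t$ is a variance in the main text of that paper and a standard deviation in the recursion in its appendix. Theorem 1 handles all three.

| Reading, with $\tilde\beta_1=\beta_1$ | $\sigma_1^2$ | $C_\beta\sigma_1^2$ is at least | (3) follows, in particular, for |
|---|---|---|---|
| Original entropy calculation | $\beta_1^2/\alpha_1$ | $1$ | every schedule |
| $\tilde\beta_1$ is the variance | $\beta_1$ | $\alpha_1/\beta_1$ | $\beta_1\le1/2$ |
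| $\tilde\beta_1$ is the standard deviation | $\beta_1^2$ | $\alpha_1(1+\alpha_2)$, if $T\ge2$ | $\beta_1,\beta_2\le1/3$ |

In the first row, (5) is exactly the first term of (3), so the sum over $t\ge2$ can be deleted. In the second row, with the standard value $\beta_1=10^{-4}$, our bound is $9999$ times smaller than that first term.

Some restriction on the schedule is unavoidable in the last two rows. For example, if every $\beta_t=0.9$, then $C_\beta\le0.81^{-1}\sum_{t\ge1}10^{-t}<1$, and (3) fails by Proposition 1.

Finally, one may set $\bar\alpha_0=1$, which gives $\tilde\beta_1=0$. This is the noiseless last step commonly used in practice, and Yi et al. (2023) mention it too. By Proposition 1(ii), inequality (3) is then false for every schedule and every sample size. Noise in the last step is thus a necessary hypothesis of the theorem.

## 5 Conclusion

In this paper, we prove the generalization bound of the empirical optimal DDPM from the fact that its output is a bounded vector plus Gaussian noise. The resulting constant is optimal, and it yields the original inequality for exactly those schedules and noise levels for which that inequality is valid. The proof also shows that this worst-case guarantee comes entirely from the noise in the last step.

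## A Proofs in Section 3

### A.1 The Empirical Optimum and Its Mutual Information

We use two basic facts of information theory. One is that $D_{KL}\ge0$. The other is the data processing inequality: $I(Z;X)\le I(Z;Y)$ for a Markov chain $X\to Y\to Z$.

**Proof of Theorem 1.** Fix $S$ and $t$. Take $J$ uniform on $\{1,\dots,n\}$ and independent of $\epsilon$, and set $y=\sqrt{\bar\alpha_t}\,x_0^J+\sqrt{1-\bar\alpha_t}\,\epsilon$. By Bayes' rule, $\mathbb P(J=i\mid y)\propto K_t(y,x_0^i)$. Hence $\mathbb E[x_0^J\mid y]=m_t(y)$ and $\mathbb E[\epsilon\mid y]=\epsilon_S^*(y,t)$. The objective in (1) is therefore

$$
\mathbb E\|\epsilon_\theta(y,t)-\epsilon\|^2=\mathbb E\|\epsilon_\theta(y,t)-\epsilon_S^*(y,t)\|^2+\mathbb E\|\epsilon_S^*(y,t)-\epsilon\|^2 .
$$

Since $y$ has a positive density, the first claim follows. Null sets do not affect the sampler, because $x_T,\dots,x_1$ have densities given $S$.

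Now let $S$ be random and write $m=m_1(x_1)$. As a convex combination of training points, it satisfies $\|m-c\|\le R$. Since $1-\bar\alpha_1=\beta_1$, substituting (4) into the last step of (2) gives

$$
x_0=\frac{x_1-(x_1-\sqrt{\alpha_1}\,m)}{\sqrt{\alpha_1}}+\sigma_1\xi_1=m+\sigma_1\xi_1. \tag{6}
$$

The noise $\xi_1$ is independent of $(S,m)$, so $S\to m\to x_0$ is a Markov chain. Let $p$ be the density of $x_0$, and let $\varphi_v$ be the density of $\mathcal N(v,\sigma_1^2\mathbf I)$. Then

$$
I(x_0;S)\le I(x_0;m)=\mathbb E\log\frac{\varphi_m(x_0)}{p(x_0)}=\mathbb E\log\frac{\varphi_m(x_0)}{\varphi_c(x_0)}-D_{KL}(p\,\|\,\varphi_c)\le\frac{\mathbb E\|m-c\|^2}{2\sigma_1^2}\le\frac{R^2}{2\sigma_1^2}.
$$

The second inequality holds because $\log\frac{\varphi_m(x_0)}{\varphi_c(x_0)}=\frac{\|m-c\|^2}{2\sigma_1^2}+\frac{\langle m-c,\,\xi_1\rangle}{\sigma_1}$, and the last term has mean zero. ∎

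### A.2 From Mutual Information to Generalization Error

**Proof of Corollary 1.** We follow Xu and Raginsky (2017), and may assume $M>0$. Put $h(z,S)=g(z,S)-\mathbb E\,g(z,S')$ and $\Delta=\mathbb E\,h(x_0,S)$. Hoeffding's lemma states that a centered variable $X$ with range of length $\ell$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$. Applied to the $n$ independent summands of $h(z,S')$, it gives $\mathbb Ee^{\lambda h(z,S')}\le e^{\lambda^2M^2/(2n)}$ for each $z$.

The Donsker–Varadhan inequality states that $\mathbb E_PF\le D_{KL}(P\|Q)+\log\mathbb E_Qe^F$ for bounded $F$. Take $F=\lambda h$, with $P$ and $Q$ the laws of $(x_0,S)$ and $(x_0,S')$. Then

$$
\lambda\Delta\le I(x_0;S)+\frac{\lambda^2M^2}{2n}.
$$

The choice $\lambda=n\Delta/M^2$ gives $\Delta^2\le2M^2I(x_0;S)/n$, and (5) completes the proof. ∎

### A.3 Convergence of the Empirical Optimum

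**Proof of Theorem 2.** For a probability measure $\nu$ on the data ball, let $m^\nu(x)$ be the mean of the probability measure $\nu_x(du)\propto K_t(x,u)\,\nu(du)$. Then $m_t=m^{P_n}$, where $P_n$ is the empirical distribution, and $\mathbb E[u\mid y=x]=m^{P_0}(x)$ by Bayes' rule. By (4), it suffices to show that $m^{P_n}\to m^{P_0}$ uniformly on bounded sets.

For fixed $x$, the vector $m^{P_n}(x)$ is a ratio of two averages of bounded i.i.d. terms, and the denominator has positive mean. By the strong law of large numbers, almost surely $m^{P_n}(x)\to m^{P_0}(x)$ for all $x\in\mathbb Q^d$.

Put $a=\sqrt{\bar\alpha_t}/(1-\bar\alpha_t)$. Up to normalization, $\nu_x$ depends on $x$ only through the factor $e^{a\langle x,u\rangle}$. Differentiating under the integral shows that the Jacobian of $m^\nu$ is $a\operatorname{Cov}(\nu_x)$, whose operator norm is at most $aR^2$. So all the maps $m^\nu$ share the Lipschitz constant $aR^2$, and convergence on $\mathbb Q^d$ implies uniform convergence on bounded sets. ∎

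## B Proofs in Section 4

**Proof of Proposition 1.** (i) Let $r=R/\sqrt d$, and let $u$ be the only training point. By (6), $x_0=u+\sigma_1\xi_1$. Averaging $\varphi_u$ over the vertices of the cube gives the density $p$ of $x_0$, and

$$
\frac{\varphi_u(z)}{p(z)}=\frac{\exp(\langle u,z\rangle/\sigma_1^2)}{\prod_{j=1}^d\cosh(rz_j/\sigma_1^2)}.
$$

We have $\mathbb E\langle u,x_0\rangle=R^2$, $\mathbb E\|x_0\|^2=R^2+d\sigma_1^2$ and $\log\cosh s\le s^2/2$. Therefore

$$
I(x_0;S)=\mathbb E\log\frac{\varphi_u(x_0)}{p(x_0)}\ge\frac{R^2}{\sigma_1^2}-\frac{r^2(R^2+d\sigma_1^2)}{2\sigma_1^4}=\frac{R^2}{2\sigma_1^2}\left(1-\frac{R^2}{d\sigma_1^2}\right).
$$

(ii) Let $A$ be the event that all training points equal $Re_1$, so that $\mathbb P(A)=2^{-n}$. Identity (6) remains valid when $\sigma_1=0$, and shows that $x_0$ is an average of the training points with strictly positive weights. Hence, almost surely, $x_0=Re_1$ exactly when $A$ occurs. The indicator $\mathbf 1_A$ is thus both a function of $S$ and a function of $x_0$. By data processing,

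$$
I(x_0;S)\ge H(\mathbf 1_A)\ge n2^{-n}\log2 .
$$

It remains to prove the last claim. If $C_\beta\sigma_1^2\ge1$, then (3) holds by Theorem 1. If $0<C_\beta\sigma_1^2<1$, the example in (i) violates (3) whenever $0<R^2<d\sigma_1^2(1-C_\beta\sigma_1^2)$. If $\sigma_1=0$, the example in (ii) violates (3) for all sufficiently small $R>0$. ∎
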